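\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks

\begin{document}

\title{Gridless Hierarchical Sparsity and Oracle Inequalities for One-Slot Massive MIMO Channel Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
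\maketitle

\begin{abstract}
We study the estimation of a wideband channel at a uniform linear array from one slot, observed on a Cartesian product of pilot subcarriers and antennas. We define hierarchical sparsity without a delay-angle grid, through the partial traces of a projector, and prove an oracle inequality for a thresholding algorithm based on semidefinite programming. The samples are random, with a density that increases towards the band and array edges, and the guarantees hold for each fixed channel or channel law. Two consequences follow. First, a noiseless channel with $L$ off-grid paths is recovered to accuracy $\eta$ once the numbers of pilots and antennas exceed the norms of the two partial traces and their product exceeds $L$, up to factors polynomial in the logarithm of the system size and in $\log\log(1/\eta)$. All three conditions are necessary in the worst case. Second, consider any scattering function, sparse or diffuse, and the best linear estimator that knows it and places its pilots and antennas optimally. Without this knowledge, we attain its mean squared error within a factor $1+\varepsilon$, outside an $\varepsilon$-fraction of the band and of the array at the edges. The numbers of pilots and antennas grow by a factor polynomial in $1/\varepsilon$ and in the logarithms of system size and SNR. This second result assumes that the enlarged pilot set fits in the band and that the total pilot SNR of the benchmark is at least one.
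\end{abstract}

\section{Introduction}

A massive MIMO base station that knows the second order statistics of a channel can place its pilots to suit them and interpolate by a Wiener filter. Learning these statistics takes time \cite{HC17}, and a user with a short packet may be gone before they are available. It is therefore important to know how much training overhead must be added when the channel is estimated from a single slot, with no such knowledge.

Wunder \emph{et al.} \cite{W18} approached this question by compressed sensing. Each active antenna observes every pilot subcarrier, so the sensing matrix is a Kronecker product. Its restricted isometry constants are no better than those of its worst factor \cite{JM09}. Using hierarchical sparsity \cite{R20}, they obtained a guarantee for $L$ paths with at most $K$ delays per angle from about $K$ pilots and $L$ antennas, up to logarithms. A multiuser version is given in \cite{W19} and further Kronecker models in \cite{HJ24}. This theory needs a grid. Off the grid, \cite{W18} assumes separated angles and has an error floor that decays only polynomially with the overhead. It also needs at least as many antennas as paths. On a grid, and with sparse binary factors in place of Fourier samples, Dasarathy \emph{et al.} \cite{D13} showed that both factors can have far fewer rows than there are non-zero entries.

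Existing gridless theory concerns other sampling models. Total variation minimization \cite{T13,PKP} and completion of Hankel matrices \cite{CC14,CWW19} have been analyzed for entries sampled individually, under separation or incoherence assumptions. Separation has been removed for Gaussian projections \cite{CQXY}, for complete data \cite{O24}, and in one dimension with a number of samples polynomial in $L$ \cite{CKPS,SSWZ}. For one-dimensional signals with an arbitrary spectral prior, Avron \emph{et al.} \cite{A19} found a universal sampling density. Their reconstruction uses the prior.

\textbf{Contributions}. We replace the number of delays per angle, and the number of angles per delay, by the partial traces of the projector onto the path subspace. These quantities agree with the usual counts on a grid, are defined for every channel, and enter the estimator as convex constraints. We prove the following.
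\begin{itemize}
\item An oracle inequality for every channel matrix, in a triangularly weighted norm, with leading constant arbitrarily close to one (Theorem \ref{thm:oracle}).
\item Recovery of noiseless off-grid channels to accuracy $\eta$, with an overhead that depends on $\eta$ only through $\log\log(1/\eta)$ (Theorem \ref{thm:floor}). The number of paths may be as large as the \emph{product} of the numbers of pilots and antennas, up to logarithms, provided the partial traces are small enough. The resulting tradeoff is optimal in the worst case, up to logarithms (Proposition \ref{prop:converse}).
\item A comparison with the best covariance-aware linear estimator and pilot design, for every scattering function (Theorem \ref{thm:genie}). Away from the edges, and under two conditions on the pilot budget and SNR, knowledge of the covariance saves at most a polylogarithmic factor in pilots and antennas. No sparsity or separation is assumed.
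\end{itemize}

Several ingredients are borrowed. The two-level Hankel matrix is due to Hua \cite{Hua92}, and iterative thresholding of Hankel matrices appears in \cite{CWW19}. Fresh samples in each iteration are familiar from \cite{G11}. Our constraint set is a subset of a relaxation of projectors of the kind used in \cite{Vu13}. The sampling density is a discrete analogue of the one in \cite{A19}, and the reuse of samples by random rounding follows Saks and Zhou \cite{SZ99}. Appendix \ref{app:cells} uses classical vector prediction theory \cite{WM57} to build filters that reproduce the signal, a device also used in \cite{O24}.

\textbf{Basic notations}. We write $[N]=\{0,\ldots,N-1\}$ and $\T=\mathbb{R}/\mathbb{Z}$. The norm $\norm{\cdot}$ is Euclidean or Frobenius, $\norm{\cdot}_\op$ is the operator norm, and $\norm{\cdot}_\infty$ is the supremum norm. The symbols $\odot$, $\otimes$ and $\preceq$ denote the entrywise product, the Kronecker product and the semidefinite order. Projectors are orthogonal. For matrices on $\C^{n_\tau}\otimes\C^{n_\theta}$, the partial traces are the linear maps with $\tr_\tau(A\otimes B)=(\tr A)B$ and $\tr_\theta(A\otimes B)=(\tr B)A$. They preserve $\preceq$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\Lambda:=\log(3NM)$.

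\textbf{Organization of the paper:} Sections II and III give the model and the problem. Section IV introduces gridless sparsity, the algorithm and its guarantees. Section V treats unseparated paths and arbitrary scattering. The proofs are in the appendices.

\section{Wideband Signal Model}

Consider $N$ OFDM subcarriers and a uniform linear array with $M$ antennas. A path with normalized delay and angle $\xi=(\tau,\theta)\in\T^2$ has the response
\[
\chi_\xi(x,y):=e^{j2\pi(x\tau+y\theta)},\qquad (x,y)\in[N]\times[M].
\]
A channel with $L$ paths is
\begin{equation}\label{eq:paths}
H=\sum_{p=0}^{L-1}\rho_p\chi_{\xi_p}\in\C^{N\times M}.
\end{equation}
We also consider random channels with uncorrelated scattering. These satisfy
\begin{equation}\label{eq:wss}
\E\,H(x,y)\overline{H(x',y')}=\int\chi_\xi(x,y)\overline{\chi_\xi(x',y')}\,d\mu(\xi)
\end{equation}
for a finite positive measure $\mu$ on $\T^2$, the \emph{scattering function}. The mean power is $E_0:=\mu(\T^2)$.

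The base station observes $Y=H+Z$ on a set $\Omega_\tau\times\Omega_\theta$ of $O_\tau$ subcarriers and $O_\theta$ antennas. The noise $Z$ is independent of the channel and of this set. Its entries are independent $\mathcal{CN}(0,\sigma^2)$ variables, and $\sigma$ is known.

Except in Theorem \ref{thm:genie}, we take $N=2n_\tau-1$ and $M=2n_\theta-1$ odd. Put $n:=n_\tau n_\theta$, and define the half-length steering vectors
\[
b(\tau):=(e^{j2\pi x\tau})_{x\in[n_\tau]},\qquad a(\theta):=(e^{j2\pi y\theta})_{y\in[n_\theta]},
\]
and $v(\xi):=b(\tau)\otimes a(\theta)$. For $F\in\C^{N\times M}$, let
\[
\cH(F):=\tfrac1n\big(F(k+l)\big)_{k,l\in[n_\tau]\times[n_\theta]} .
\]
This matrix equals its transpose, and $\cH(\chi_\xi)=v(\xi)v(\xi)^T/n$. With $w_\tau(x):=\min(x+1,N-x)$ and $w_\theta(y):=\min(y+1,M-y)$, we set
\[
\norm{F}_w^2:=\norm{\cH(F)}^2=\frac1{n^2}\sum_{x,y}w_\tau(x)w_\theta(y)|F(x,y)|^2 .
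\]
This is the mean square of $F$ on an $n_\tau\times n_\theta$ window, averaged over all positions of the window. In particular $\norm{\chi_\xi}_w=1$, and $|F(x,y)|\le n\norm{F}_w$ for every entry.

\section{Problem Statement}

Fix integers $1\le G_\tau\le N$ and $1\le G_\theta\le M$. For a channel satisfying \eqref{eq:wss}, define the benchmark
\begin{equation}\label{eq:genie}
E_*:=\min\ \frac1{NM}\,\E\norm{\hat H-H}^2 .
\end{equation}
The minimum is over all sets of $G_\tau$ subcarriers and $G_\theta$ antennas, and over all estimators that are linear in the corresponding observations. Both may depend on $\mu$. For circularly symmetric Gaussian channels, non-linear estimators do no better.

\begin{problem}
Find a sampling rule and a polynomial-time estimator that use one slot and know neither the path locations nor $\mu$. Determine which pairs $(O_\tau,O_\theta)$ allow the recovery of \eqref{eq:paths} off the grid, and how large they must be for the error to approach $E_*$.
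\end{problem}

\section{Algorithm Design Exploiting Gridless Sparsity}

\subsection{Gridless Hierarchical Sparsity and Algorithm Design}

\begin{definition}[Gridless hierarchical sparsity]
For $K_\tau,K_\theta,L\ge1$, let $\cQ=\cQ(K_\tau,K_\theta,L)$ be the set of $n\times n$ matrices $0\preceq Q\preceq I$ with
\[
\tr_\tau Q\preceq K_\tau I,\qquad \tr_\theta Q\preceq K_\theta I,\qquad \tr Q\le L .
\]
A channel $H$ is \emph{$(K_\tau,K_\theta,L)$-sparse} if $P\cH(H)=\cH(H)$ for some projector $P\in\cQ$.
\end{definition}

For the channel \eqref{eq:paths}, the natural choice of $P$ is the projector onto the span of the $v(\xi_p)$. Suppose that the paths are distinct points of the grid $\{(k/n_\tau,l/n_\theta)\}$. Then the $v(\xi_p)$ are orthogonal, and the eigenvalues of $\tr_\tau P$ are the numbers of paths at the individual angles. Thus $K_\tau$ counts delays per angle and $K_\theta$ counts angles per delay. The next result bounds these levels off the grid.

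\begin{proposition}\label{prop:levels}
Let $P$ be the projector onto the span of $v(\xi_0),\ldots,v(\xi_{L-1})$. Then $\tr P\le L$, and the following statements hold, also with delay and angle interchanged.
\begin{enumerate}
\item[(a)] $\norm{\tr_\tau P}_\op$ is at most the number of distinct delays.
\item[(b)] If distinct angles are at distance at least $2/n_\theta$ and each carries at most $K$ paths, then $\norm{\tr_\tau P}_\op\le3K$. The delays are arbitrary.
\item[(c)] If the Gram matrix of the $v(\xi_p)/\sqrt n$ is at least $\lambda_0I$, with $\lambda_0>0$, and every angular interval of length $1/n_\theta$ contains at most $K$ paths, then $\norm{\tr_\tau P}_\op\le6K/\lambda_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{app:levels}.
\end{proof}

Case (b) is the off-grid model of \cite{W18}. In case (c), $1/\lambda_0$ is the incoherence parameter of \cite{CC14}.

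We sample in independent \emph{batches}. A batch consists of $m_\tau$ independent draws of a subcarrier from the distribution $p_\tau(x)\propto1/w_\tau(x)$, and of $m_\theta$ independent draws of an antenna from $p_\theta(y)\propto1/w_\theta(y)$. Let
\[
S_\tau(x):=\frac{\text{number of times $x$ is drawn}}{m_\tau p_\tau(x)},
\]
define $S_\theta$ likewise, and put $S(x,y):=S_\tau(x)S_\theta(y)$. Every entry of $S$ has mean one. All batches are taken in the same slot, so $R$ batches occupy at most $Rm_\tau$ subcarriers and $Rm_\theta$ antennas. An entry that is drawn repeatedly has the same noise each time.

\begin{algorithm}[h]
\caption{Gridless hierarchical thresholding}\label{alg}
\begin{algorithmic}[1]
\REQUIRE batches $S^{(1)},\ldots,S^{(R)}$, the observed entries of $Y$, the set $\cQ$, $\sigma$, $\delta$, initial estimate $\hat H^{(0)}$
\FOR{$i=1,\ldots,R$}
\STATE $U=\cH\big(\hat H^{(i-1)}+S^{(i)}\odot(Y-\hat H^{(i-1)})\big)$
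\STATE $\lambda=C_0\sqrt\Lambda\,\sigma\norm{S^{(i)}}/(\delta n)$
\STATE $Q=\arg\max_{Q'\in\cQ}\ \tr(Q'UU^H)-\lambda^2\tr Q'$
\STATE $\hat H^{(i)}=\arg\min_F\norm{\cH(F)-QU}$
\ENDFOR
\ENSURE $\hat H^{(R)}$
\end{algorithmic}
\end{algorithm}

In Algorithm \ref{alg}, $C_0$ is a sufficiently large absolute constant. Step 4 is a semidefinite program in a matrix of order $n$. It takes the place of the hierarchical thresholding operator, and ties are resolved by least Frobenius norm. Step 5 averages over the entries with equal $k+l$.

\subsection{Performance Analysis}

We measure perturbations in the seminorm
\[
\norm{E}_\cQ:=\max_{Q\in\cQ}\norm{Q^{1/2}E}.
\]
The first lemma says that product sampling is accurate in this seminorm, whatever matrix is sampled.

\begin{lemma}\label{lem:sampling}
For every fixed $F\in\C^{N\times M}$,
\[
\E\norm{\cH(S\odot F-F)}_\cQ^2\le C\Delta\norm{F}_w^2,
\]
where
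\[
\Delta:=\Lambda^3\frac{K_\tau}{m_\tau}+\Lambda^3\frac{K_\theta}{m_\theta}+\Lambda^4\frac{L}{m_\tau m_\theta}.
\]
\end{lemma}

The second lemma converts such a bound into a bound in Frobenius norm.

\begin{lemma}\label{lem:threshold}
Let $X=X^T$, $E=E^T$, $U=X+E$, $\lambda\ge0$ and $0<\delta\le1/8$. Suppose that $u\ge0$ satisfies
\[
\norm{Q'^{1/2}E}\le u+\delta\lambda\sqrt{\tr Q'}\quad\text{for all }Q'\in\cQ .
\]
If $Q$ is computed as in Step 4, then for every projector $P\in\cQ$,
\[
\norm{X-QU}\le(1+4\delta)\norm{(I-P)X}+10u+7\lambda\sqrt{\tr P}.
\]
\end{lemma}

Together they give the basic guarantee. Write $\bar m_\tau:=\min(m_\tau,N)$ and $\bar m_\theta:=\min(m_\theta,M)$.

\begin{theorem}[Oracle inequality]\label{thm:oracle}
There is an absolute constant $c_0>0$ such that the following holds whenever $0<\delta\le1/8$ and
\begin{equation}\label{eq:cond}
\Delta\le c_0\delta^2 .
\end{equation}
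For all fixed $H,\hat H^{(0)}\in\C^{N\times M}$ and every projector $P\in\cQ$,
\begin{align}
\big(\E\norm{\hat H^{(R)}-H}_w^2\big)^{1/2}
&\le\delta^R\norm{\hat H^{(0)}-H}_w\nonumber\\
&\quad+(1+6\delta)\norm{(I-P)\cH(H)}\nonumber\\
&\quad+\frac{C\sigma}{\delta}\sqrt{\frac{\Lambda^3(1+\rank P)}{\bar m_\tau\bar m_\theta}} .\label{eq:oracle}
\end{align}
The expectation is over the batches and the noise.
\end{theorem}

\begin{proof}
The two lemmas and the theorem are proved in Appendix \ref{app:oracle}.
\end{proof}

The bound does not involve the conditioning of $\cH(H)$. Its second term vanishes for sparse channels, so there is no leakage error. Reducing the first term to $\eta$ seems to need $\log(1/\eta)$ batches. The batches can, however, be reused.

\begin{theorem}[Recovery guarantee]\label{thm:floor}
Let $\sigma=0$, and let $H$ be a fixed $(K_\tau,K_\theta,L)$-sparse channel with a known bound $\norm{H}_w\le B$. Assume \eqref{eq:cond} with $\delta=1/8$. For $\eta,\gamma\in(0,1)$, let
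\[
J:=\lceil\log_2(2/\eta)\rceil,\qquad R\ge\log_8\big(6J(NM)^2/\gamma\big).
\]
Then $J$ runs of Algorithm \ref{alg} on the same $R$ batches, each followed by a random rounding, return $\hat H$ with $\norm{\hat H-H}_w\le\eta B$ with probability at least $1-\gamma$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:floor}.
\end{proof}

Even for $\eta=2^{-NM}$ and $\gamma=1/(2NM)$, it suffices to take $R\le C\Lambda$. Theorem \ref{thm:floor} then applies to every budget with
\begin{equation}\label{eq:region}
\begin{gathered}
O_\tau\ge C\Lambda^4K_\tau,\qquad O_\theta\ge C\Lambda^4K_\theta,\\
O_\tau O_\theta\ge C\Lambda^6L .
\end{gathered}
\end{equation}
In case (b) of Proposition \ref{prop:levels}, this gives $CK\Lambda^4$ pilots and $CL\Lambda^4$ antennas, with exponentially small error in place of the floor in \cite{W18}. In case (c), with bounded $1/\lambda_0$ and bounded counts in both directions, $C(\sqrt L\Lambda^3+\Lambda^4)$ pilots and as many antennas suffice. For $M=1$, case (a) shows that $CL\Lambda^4$ samples recover any given sum of $L$ exponentials, however close their frequencies are.

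Up to logarithms, neither \eqref{eq:region} nor the noise term in \eqref{eq:oracle} can be improved over the sparse class.

\begin{proposition}\label{prop:converse}
Consider $L$ distinct paths on the grid $\{(k/n_\tau,l/n_\theta)\}$, with independent $\mathcal{CN}(0,s^2)$ gains. Let $K_\tau$ and $K_\theta$ be the largest numbers of paths with a common angle and a common delay, respectively. Let $\sigma>0$, and let the sampling set be chosen independently of the gains. Then every estimator, even one that knows the path locations, satisfies
\[
\E\norm{\hat H-H}_w^2\ge\frac{L}{s^{-2}+O_\tau O_\theta\,\sigma^{-2}} .
\]
If $O_\tau<K_\tau$, or $O_\theta<K_\theta$, or $O_\tau O_\theta<L$, then the error is at least $s^2$ for every $\sigma\geq 0$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:levels}.
\end{proof}

\section{Performance Under Arbitrary Scattering}

\subsection{Sparse Approximation Analysis}

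We now drop all separation assumptions. A \emph{cell} is a rectangle $[\frac k{n_\tau},\frac{k+1}{n_\tau}]\times[\frac l{n_\theta},\frac{l+1}{n_\theta}]$ in $\T^2$. A cell may contain any number of paths, or a continuum of them. The difficulty is that combinations of nearby paths can concentrate at the ends of the array, where contributions from many different angles add up in the partial trace. At accuracy $\eta$, this effect costs only logarithmic factors.

\begin{proposition}\label{prop:cells}
Let $\cC$ be a union of $\ell\ge1$ cells, of which at most $k_\tau$ share an angular interval and at most $k_\theta$ share a delay interval. Let $\nu$ be a probability measure on $\cC$, let $0<\eta<1$, and put $\Lambda_\eta:=\log(3NM/\eta)$. There is a projector
\[
P\in\cQ\big(Ck_\tau\Lambda_\eta^5,\ Ck_\theta\Lambda_\eta^5,\ C\ell\Lambda_\eta^2\big)
\]
with $\int\norm{(I-P)v(\xi)}^2d\nu(\xi)\le\eta^2n$.
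\end{proposition}

\begin{proof}
See Appendix \ref{app:cells}.
\end{proof}

For a channel \eqref{eq:paths} with all paths in $\cC$, take $\nu$ proportional to $|\rho_p|$. The Cauchy--Schwarz inequality gives $\norm{(I-P)\cH(H)}\le\eta\sum_p|\rho_p|$. Thus Theorem \ref{thm:oracle} applies with levels determined by the cell counts alone.

\subsection{Error/Overhead Tradeoff Against the Covariance-Aware Benchmark}

Our last result makes no structural assumption on the channel. The structure comes from the benchmark itself. The delays and angles that a linear estimator can reproduce from a product of $G_\tau$ subcarriers and $G_\theta$ antennas always form a set to which Proposition \ref{prop:cells} applies.

\begin{theorem}\label{thm:genie}
Let $N,M$ be arbitrary, $0<\varepsilon\le1/2$ and $\snr\ge1$. Put
\[
\Lambda_*:=\log(3NM\,\snr/\varepsilon),\qquad \Gamma:=C\Lambda_*^{10}\varepsilon^{-8},
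\]
and assume $\Gamma G_\tau\le N$. There are
\begin{itemize}
\item a block $\cI$ of consecutive subcarriers and antennas, which omits at most $\varepsilon N$ subcarriers and $\varepsilon M$ antennas,
\item a random sampling set with $O_\tau\le\Gamma G_\tau$ and $O_\theta\le\min(\Gamma G_\theta,M)$, and
\item a one-slot estimator that solves at most $C\Lambda_*\varepsilon^{-2}$ semidefinite programs of order at most $NM$,
\end{itemize}
none of which depends on $\mu$, with the following property. For every channel satisfying \eqref{eq:wss} with
\[
\frac{\sigma^2}{G_\tau G_\theta}\le E_0\le\snr\cdot\sigma^2,\qquad \sigma>0,
\]
it holds that
\[
\frac1{|\cI|}\sum_{(x,y)\in\cI}\E|\hat H(x,y)-H(x,y)|^2\le(1+\varepsilon)E_* .
\]
\end{theorem}

\begin{proof}
See Appendix \ref{app:genie}.
\end{proof}

The bound is purely multiplicative, and the channel need not be Gaussian. The case $G_\theta=M$, in which the benchmark uses the whole array, is included.

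\section{Conclusion}

Partial traces extend hierarchical sparsity to continuous delays and angles. They give the worst-case tradeoff between pilots and antennas up to logarithms. Under the conditions of Theorem \ref{thm:genie}, they also show that a one-slot estimator matches the best covariance-aware linear design at a polylogarithmic cost in overhead.

The results have limits. They hold for each fixed channel or channel law, and not for all channels at once. The error is down-weighted near the edges in Theorem \ref{thm:oracle}, and the edges are excluded in Theorem \ref{thm:genie}. The logarithmic factors are large, and the algorithm is more expensive than thresholding on a grid. It remains open whether a few additional slots can reduce $\Gamma$ to a constant.

\appendices

\section{Proofs of Propositions \ref{prop:levels} and \ref{prop:converse}}\label{app:levels}

We use the following consequence of the Hilbert inequality of Montgomery and Vaughan \cite{MV74}. If the angles $\theta_l$ have mutual distances at least $2/n_\theta$ in $\T$, then the Gram matrix of the $a(\theta_l)/\sqrt{n_\theta}$ has its spectrum in $[\frac12,\frac32]$. We also use that $A^HA\succeq\lambda_0I$ implies $P\preceq AA^H/\lambda_0$ for the projector $P$ onto the range of $A$.

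\emph{Proposition \ref{prop:levels}.} For (a), let $P_\tau$ project onto the span of the $b(\tau_p)$. Then $P\preceq P_\tau\otimes I$, and so $\tr_\tau P\preceq(\rank P_\tau)I$.

For (b), choose for each angle $\theta_l$ an orthonormal basis $(u_{l,i})_i$ of the span of its delay vectors. Let $A$ have the columns $u_{l,i}\otimes a(\theta_l)/\sqrt{n_\theta}$. The lower spectral bound, applied to each subcarrier, gives $A^HA\succeq I/2$. Hence
\[
\tr_\tau P\preceq2\tr_\tau AA^H\preceq\frac{2K}{n_\theta}\sum_la(\theta_l)a(\theta_l)^H\preceq3KI .
\]

For (c), each path has fewer than $4K$ others within angular distance $2/n_\theta$. Greedy coloring therefore splits the paths into at most $4K$ classes with separated angles. Hence
\[
\tr_\tau P\preceq\frac1{\lambda_0n_\theta}\sum_pa(\theta_p)a(\theta_p)^H\preceq\frac{6K}{\lambda_0}I .
\]

\emph{Proposition \ref{prop:converse}.} The $\chi_{\xi_p}$ are orthonormal for $\norm{\cdot}_w$. Condition on the sampling set, and let $A$ be the $O_\tau O_\theta\times L$ matrix of their samples. The least possible error is the trace of the posterior covariance $(s^{-2}I+\sigma^{-2}A^HA)^{-1}$. Since $\tr A^HA=LO_\tau O_\theta$, convexity gives the first bound.

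The columns of $A$ with a common angle span at most $O_\tau$ dimensions, and those with a common delay span at most $O_\theta$. So $A$ has a non-trivial kernel in each of the three cases. Along a unit vector in the kernel, the posterior variance is $s^2$. \qed

\section{Proof of Theorem \ref{thm:oracle}}\label{app:oracle}

For $g\in\C^{N\times M}$, put $\hat g(\xi):=\sum_{x,y}g(x,y)\overline{\chi_\xi(x,y)}$. If the non-zero rows of $\cH(g)$ lie in the range of a coordinate projector $\Pi$, then Bessel's inequality in the column index gives
\begin{equation}\label{eq:bessel}
\cH(g)\cH(g)^H\preceq\frac1{n^2}\int|\hat g(\xi)|^2\,\Pi v(\xi)v(\xi)^H\Pi\,d\xi .
\end{equation}
In particular, $\norm{\cH(g)}_\op\le\norm{\hat g}_\infty/n$. By Bernstein's inequality, $\norm{\hat g}_\infty$ is at most four times the maximum of $|\hat g|$ on a grid of $8N\times8M$ points.

\subsection{Proof of Lemma \ref{lem:sampling}}

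Nemirovski's inequality \cite{DGVW} states that independent centered random vectors $V_k\in\C^d$ satisfy
\[
\E\Big\Vert\sum_kV_k\Big\Vert_\infty^2\le C\log(2d)\sum_k\E\norm{V_k}_\infty^2 .
\]
Let $f_x$, $x\in[N]$, be fixed polynomials of the form $\hat g$. Apply the inequality on the above grid to the $m_\tau$ draws. Since $1/p_\tau\le C\Lambda w_\tau$, we obtain
\begin{equation}\label{eq:nem}
\E\Big\Vert\sum_x(S_\tau(x)-1)f_x\Big\Vert_\infty^2\le\frac{C\Lambda^2}{m_\tau}\sum_xw_\tau(x)\norm{f_x}_\infty^2 .
\end{equation}
The same holds for the antennas. Now write
\[
S-1=(S_\tau-1)+(S_\theta-1)+(S_\tau-1)(S_\theta-1),
\]
and let $g_1+g_2+g_3$ be the corresponding decomposition of $S\odot F-F$.

For $g_3$, we have $\norm{\cH(g_3)}_\cQ^2\le L\norm{\hat g_3}_\infty^2/n^2$. Apply \eqref{eq:nem} conditionally on the antennas, and then its antenna version for each $x$. This gives
\[
\E\norm{\cH(g_3)}_\cQ^2\le\frac{C\Lambda^4L}{m_\tau m_\theta}\norm{F}_w^2 .
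\]

For $g_1$, split $[M]$ into at most $C\Lambda$ intervals $A$. Each lies in one half of the array and satisfies $W\le w_\theta<2W$ for some power of two $W$. Let $g_A$ and $F_A$ be the restrictions of $g_1$ and $F$ to $y\in A$. The non-zero rows of $\cH(g_A)$ have their antenna index among the first $2W$ or among the last $2W$ indices. Thus \eqref{eq:bessel} holds with $\Pi=I\otimes\Pi_A$ and $\rank\Pi_A\le2W$. For $Q\in\cQ$ and every $\theta$,
\begin{align*}
\int v(\xi)^H\Pi Q\Pi v(\xi)\,d\tau&=a(\theta)^H\Pi_A(\tr_\tau Q)\Pi_Aa(\theta)\\
&\le2WK_\tau .
\end{align*}
Consequently,
\[
\norm{\cH(g_A)}_\cQ^2\le\frac{2WK_\tau}{n^2}\int\sup_\tau|\hat g_A(\tau,\theta)|^2\,d\theta .
\]
Apply \eqref{eq:nem} for each fixed $\theta$, integrate by Parseval's identity, and use $W\le w_\theta$ on $A$. The result is
\[
\E\norm{\cH(g_A)}_\cQ^2\le\frac{C\Lambda^2K_\tau}{m_\tau}\norm{F_A}_w^2 .
\]
Summing over $A$ by the triangle and Cauchy--Schwarz inequalities costs another factor $C\Lambda$. The term $g_2$ is symmetric. \qed

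\subsection{Proof of Lemma \ref{lem:threshold}}

Put
\begin{gather*}
t:=\norm{(I-P)X},\qquad d:=\norm{(I-Q)^{1/2}X},\\
\alpha:=\norm{PE},\qquad\beta:=\norm{Q^{1/2}E},\\
s_P:=\lambda\sqrt{\tr P},\qquad s_Q:=\lambda\sqrt{\tr Q}.
\end{gather*}
By symmetry, $\norm{X(I-P^T)}=t$ and $\norm{EP^T}=\alpha$. Hence $X=X_0+X_1$ with $X_0:=PXP^T$ and $\norm{X_1}\le\sqrt2t$. We have $(P-Q)X_0=(I-Q)X_0P^T$ and $\norm{(I-Q)X_0}\le d+\sqrt2t$. Also $\norm{(P-Q)E}\le\alpha+\beta$. Therefore
\[
|\tr((P-Q)XE^H)|\le(d+\sqrt2t)\alpha+\sqrt2t(\alpha+\beta).
\]
Comparing $Q$ with $P$ in Step 4 gives
\begin{align*}
s_P^2-s_Q^2&\ge\tr((P-Q)UU^H)\\
&=d^2-t^2+\alpha^2-\beta^2+2\operatorname{Re}\tr((P-Q)XE^H).
\end{align*}
It follows that
\begin{align*}
(d-\alpha)^2+s_Q^2&\le t^2+4\sqrt2t\alpha+2\sqrt2t\beta+\beta^2+s_P^2\\
&\le h^2,
\end{align*}
where $h:=t+3\alpha+2\beta+s_P$. By hypothesis, $\alpha\le u+s_P$ and $\beta\le u+\delta s_Q\le u+\delta h$. Thus $(1-2\delta)h\le t+5u+4s_P$. Finally,
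\[
\norm{X-QU}\le d+\beta\le h+\alpha+\beta\le(1+\delta)h+2u+s_P .
\]
The claim follows from $(1+\delta)/(1-2\delta)\le1+4\delta\le3/2$. \qed

If Step 4 is solved only up to an additive error $\zeta^2$, the same proof applies with $s_P+\zeta$ in place of $s_P$. Approximate solutions of the semidefinite programs are therefore sufficient.

\subsection{The Iteration}

Fix an iteration and write $S=S^{(i)}$ and $F=H-\hat H^{(i-1)}$. Then $U=\cH(H)+E'+E''$, with
\[
E':=\cH(S\odot F-F),\qquad E'':=\cH(S\odot Z).
\]
Lemma \ref{lem:threshold} applies with
\[
u:=\norm{E'}_\cQ+\sqrt n\,(\norm{E''}_\op-\delta\lambda)_+ .
\]
The batch $S$ is independent of $F$. For small $c_0$, Lemma \ref{lem:sampling} therefore gives $\E\norm{E'}_\cQ^2\le(\delta/10)^2\,\E\norm{F}_w^2$.

Put $\omega:=\sigma\norm{S}/n$, so that $\delta\lambda=C_0\sqrt\Lambda\,\omega$. Given $S$, each value of the Fourier transform of $S\odot Z/n$ is $\mathcal{CN}(0,\omega^2)$. A union bound on the grid shows that $\norm{E''}_\op>z\omega$ has conditional probability at most $64NMe^{-z^2/16}$. For large $C_0$, integration gives
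\[
n\,\E(\norm{E''}_\op-\delta\lambda)_+^2\le\E\omega^2 .
\]
Next, $\E S_\tau(x)^2\le1+C\Lambda w_\tau(x)/m_\tau$, so $\E\norm{S_\tau}^2\le C\Lambda n_\tau^2/\bar m_\tau$. With the same bound for the antennas,
\[
\E\omega^2\le C\Lambda^2\sigma^2/(\bar m_\tau\bar m_\theta).
\]

Step 5 is an orthogonal projection onto a subspace containing $\cH(H)$, so it does not increase the error. Let $r_i^2:=\E\norm{\hat H^{(i)}-H}_w^2$. Minkowski's inequality yields
\begin{align*}
r_i\le{}&\delta r_{i-1}+(1+4\delta)\norm{(I-P)\cH(H)}\\
&+\frac{C\sigma}{\delta}\sqrt{\frac{\Lambda^3(1+\rank P)}{\bar m_\tau\bar m_\theta}} .
\end{align*}
No independence between $F$ and $Z$ has been used. Iterating, and noting that $(1+4\delta)/(1-\delta)\le1+6\delta$, proves \eqref{eq:oracle}. \qed

\section{Proof of Theorem \ref{thm:floor}}\label{app:floor}

Let $h_k:=2^{-k}B$, and let $u_1,\ldots,u_J$ be independent and uniform on $[0,1)$. The $k$-th rounding $\mathcal{R}_k$ applies $t\mapsto h_k\lfloor t/h_k+u_k\rfloor$ to the real and imaginary part of every entry. The first run starts at zero. The output of run $k$ is rounded by $\mathcal{R}_k$ and becomes the starting point of run $k+1$.

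Define $H_0:=0$ and $H_k:=\mathcal{R}_k(H)$. These matrices are independent of the batches, and $\norm{H_k-H}_w\le\sqrt2h_k$. Let $\tilde H_k$ be the output of Algorithm \ref{alg} when it is started at $H_{k-1}$. Theorem \ref{thm:oracle} gives
\[
\E\norm{\tilde H_k-H}_w\le3\cdot8^{-R}h_k .
\]
The matrix $\tilde H_k$ is independent of $u_k$. Two given real numbers $t,t'$ are rounded differently with probability at most $|t-t'|/h_k$. Summing over the $2NM$ real coordinates, we get
\[
\mathbb{P}\big(\mathcal{R}_k(\tilde H_k)\ne H_k\big)\le6NMn\,8^{-R}\le\gamma/J .
\]
With probability at least $1-\gamma$, none of these $J$ events occurs. In that case, by induction, the rounded output of run $k$ is $H_k$ for every $k$. The final error is at most $\sqrt2\,2^{-J}B\le\eta B$. \qed

\section{Proof of Proposition \ref{prop:cells}}\label{app:cells}

Let $T:=\int v(\xi)v(\xi)^Hd\nu$, and let $P$ project onto the eigenvectors of $T$ with eigenvalue greater than $\eta^2$. Then $\tr((I-P)T)\le\eta^2n$, which is the required approximation, and
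\begin{equation}\label{eq:PT}
P\preceq T/\eta^2 .
\end{equation}
It remains to bound the traces. Put $\kappa:=\eta^2/(5n^3)$ and $q:=\lceil C_1\Lambda_\eta\rceil$, with $C_1$ a large constant.

\emph{Step 1: rank.} On a cell, expand $b$ and $a$ about the center to $q$ terms. Each entry has remainder at most $\pi^q/q!$. So on this cell, $v(\xi)$ has squared distance at most $2n(\pi^q/q!)^2\le\kappa$ from a fixed subspace of dimension at most $q^2$.

Let $\nu'\le\nu$ be supported on $\ell'\ge1$ cells, and put $T':=\int vv^Hd\nu'$. Then the eigenvalues of $T'$ beyond the largest $\ell'q^2$ sum to at most $\kappa$. This gives $\rank P\le\ell q^2$, and also
\begin{equation}\label{eq:logdet}
\log\det(I+T'/\kappa)\le\ell'q^2\log(1+n/\kappa)+1\le C\ell'\Lambda_\eta^3 .
\end{equation}

\emph{Step 2: a one-sided filter.} Let $r:=\lfloor(n_\theta-1)/4\rfloor+1\ge n_\theta/4$. We claim that there is an $n_\tau\times n_\tau$ matrix polynomial $\Psi(\theta)=\sum_{t=0}^{r-1}\Psi_te^{-j2\pi t\theta}$ with
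\begin{gather}
\int\norm{(I-\Psi(\theta))b(\tau)}^2d\nu'\le\kappa n_\tau,\label{eq:f1}\\
\int\norm{\Psi(\theta)}^2d\theta\le\min\big(n_\tau,\ C\ell'\Lambda_\eta^3/n_\theta\big).\label{eq:f2}
\end{gather}
Take a stationary circular Gaussian sequence $V_y\in\C^{n_\tau}$ with
\[
\E V_yV_{y'}^H=\int b(\tau)b(\tau)^He^{j2\pi(y-y')\theta}d\nu' .
\]
Let $\tilde V_y$ be $V_y$ plus independent white noise of covariance $\kappa I$. Let $\kappa D_y$ be the conditional covariance of $\tilde V_y$ given $\tilde V_0,\ldots,\tilde V_{y-1}$. Stationarity gives $D_0\succeq D_1\succeq\cdots\succeq I$, and $\prod_{y\in[n_\theta]}\det D_y=\det(I+T'/\kappa)$. By \eqref{eq:logdet},
\[
\log\det D_{r-1}\le C\ell'\Lambda_\eta^3/n_\theta .
\]
The best estimate of $V_{r-1}$ from $\tilde V_0,\ldots,\tilde V_{r-1}$ has the form $\sum_t\Psi_t\tilde V_{r-1-t}$. Its error is, up to sign, the error in estimating the last noise vector, and so has covariance $\kappa(I-D_{r-1}^{-1})$. Taking traces,
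\begin{align*}
\int\norm{(I-\Psi)b}^2d\nu'&+\kappa\sum_t\norm{\Psi_t}^2\\
&\le\kappa\min(n_\tau,\log\det D_{r-1}).
\end{align*}
This proves the claim.

\emph{Step 3: localization in angle.} Let $W\le(n_\theta+1)/2$ be a power of two. Put $s:=\lfloor(W-1)/2\rfloor$ and $u:=\lfloor s/q\rfloor+1\ge W/(2q)$. We use the fact that a non-negative trigonometric polynomial of degree $d$ is bounded by $2d+1$ times its integral.

The kernel $(\sin(\pi u\theta)/(u\sin\pi\theta))^{2q}$ has degree at most $s$ and equals one at zero. Its integral is therefore at least $1/(2s+1)$. It is at most $4^{-q}$ at distance $1/u$ or more from zero. Normalize it to have integral one, and convolve it with the indicator of $I_k:=[k/W,(k+1)/W)$. This gives polynomials $\varphi_k\ge0$, $k\in[W]$, of degree at most $s$ and with sum one. Moreover, $\varphi_k\le\kappa$ outside the $2q/W$-neighborhood $I_k^+$ of $I_k$.

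The restriction of $\nu$ to $\theta\in I_k^+$ is supported on at most $Ck_\tau\Lambda_\eta n_\theta/W$ cells. Let $\Psi^{(k)}$ be its filter from Step 2, or zero if the restriction vanishes. By \eqref{eq:f2},
\begin{equation}\label{eq:f3}
\int\norm{\Psi^{(k)}}^2d\theta\le\frac{Ck_\tau\Lambda_\eta^4}{W},\qquad\sup_\theta\norm{\Psi^{(k)}}^2\le n .
\end{equation}
Define $\Phi:=\sum_k\varphi_k\Psi^{(k)}=\sum_t\Phi_te^{-j2\pi t\theta}$. Its lags satisfy $-s\le t\le s+r-1$. By convexity, \eqref{eq:f1} and \eqref{eq:f3},
\begin{equation}\label{eq:f4}
\int\norm{(I-\Phi)b}^2d\nu\le W(\kappa n_\tau+4\kappa nn_\tau).
\end{equation}

\emph{Step 4: the partial trace.} Let $z\in\C^{n_\theta}$ be supported on the indices $y\ge(n_\theta-1)/2$ with $W\le n_\theta-y<2W$. For these indices and the above lags, $y-t\in[n_\theta]$. We can therefore define two maps from $\C^{n_\tau}\otimes\C^{n_\theta}$ to $\C^{n_\tau}$ by
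\[
Af:=\sum_y\bar z_yf(\cdot,y),\qquad A'f:=\sum_{y,t}\bar z_y\Phi_tf(\cdot,y-t).
\]
With $\zeta(\theta):=z^Ha(\theta)$, we have $Av=\zeta b$ and $A'v=\zeta\Phi b$. Since $|\zeta|^2\le W\norm{z}^2$, \eqref{eq:PT} and \eqref{eq:f4} give
\[
\norm{(A-A')P}^2\le\frac{5\kappa W^2nn_\tau}{\eta^2}\norm{z}^2\le\norm{z}^2 .
\]
The polynomial $\varphi_k|\zeta|^2$ has degree at most $s+W-1$, so it is bounded by $3W$ times its integral. Parseval's identity, convexity and \eqref{eq:f3} now give
\begin{align*}
\norm{A'}^2&=\int|\zeta|^2\norm{\Phi}^2d\theta\le\sum_k\int\varphi_k|\zeta|^2\norm{\Psi^{(k)}}^2d\theta\\
&\le Ck_\tau\Lambda_\eta^4\sum_k\int\varphi_k|\zeta|^2d\theta=Ck_\tau\Lambda_\eta^4\norm{z}^2 .
\end{align*}
Hence $z^H(\tr_\tau P)z=\norm{AP}^2\le Ck_\tau\Lambda_\eta^4\norm{z}^2$.

The same bound holds on the other half of the array, by the reflection $y\mapsto n_\theta-1-y$, $\theta\mapsto-\theta$. Any vector is a sum of at most $C\Lambda_\eta$ such pieces with disjoint supports. Thus $\tr_\tau P\preceq Ck_\tau\Lambda_\eta^5I$. Interchanging delay and angle bounds $\tr_\theta P$ for the same $P$. \qed

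\section{Proof of Theorem \ref{thm:genie}}\label{app:genie}

Let $\delta:=c_1\varepsilon$ for a small absolute constant $c_1$. Put $n_\tau:=\lceil\delta N\rceil$, $n_\theta:=\lceil\delta M\rceil$, $n:=n_\tau n_\theta$ and $G:=G_\tau G_\theta$. Cells and steering vectors refer to these sizes. We will run Algorithm \ref{alg} on blocks of size $(2n_\tau-1)\times(2n_\theta-1)$.

Let $\langle\cdot,\cdot\rangle_0$ and $\norm{\cdot}_0$ be the inner product and norm of the uniform probability measure on $[N]\times[M]$. If one point $\xi_p$ is chosen from each of several distinct cells, then
\begin{equation}\label{eq:sieve}
\sum_p|\langle f,\chi_{\xi_p}\rangle_0|^2\le C\norm{f}_0^2 .
\end{equation}
This is the large sieve inequality. To verify it, partition $\T^2$ into rectangles of size $1/N\times1/M$. Each contains at most nine of the points. On each rectangle, bound the supremum of $\xi\mapsto\langle f,\chi_\xi\rangle_0$ by the rescaled $L^2$ norms of this function and of its derivatives $\partial_\tau$, $\partial_\theta$, $\partial_\tau\partial_\theta$. Summing and using Parseval's identity gives \eqref{eq:sieve}.

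Summing \eqref{eq:sieve} over an orthonormal basis gives a counting rule. If each $\chi_{\xi_p}$ is within distance $1-\delta/4$ of a subspace of dimension $d$, then there are at most $Cd/\delta$ points.

\emph{Step 1: what the benchmark reproduces.} Write an optimal estimator in \eqref{eq:genie} as $\sum_{o\in\Omega}Y(o)g_o$. Here $\Omega$ is its product set of $G$ positions, and $g_o\in\C^{N\times M}$. With $f_\xi:=\sum_o\chi_\xi(o)g_o$,
\begin{equation}\label{eq:risk}
E_*=\int\norm{\chi_\xi-f_\xi}_0^2\,d\mu+\sigma^2\sum_o\norm{g_o}_0^2 .
\end{equation}
Since $E_*\le E_0$, we have $\sum_o\norm{g_o}_0^2\le\snr$. Call $\xi$ \emph{reproduced} if $\norm{\chi_\xi-f_\xi}_0^2\le1-\delta$. Let $\cC$ be the union of the $\ell$ cells that contain a reproduced point, and choose one such point in each. By \eqref{eq:risk},
\begin{equation}\label{eq:tail}
\mu(\T^2\setminus\cC)\le E_*/(1-\delta).
\end{equation}
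All $f_\xi$ lie in the span of the $g_o$, so the counting rule gives $\ell\le CG/\delta$.

Now fix an angular interval of length $1/n_\theta$. Expand $e^{j2\pi y\theta}$ about its center to $q=\lceil C\Lambda_*/\delta\rceil$ terms. For $y\in[M]$, the remainder is at most
\[
(\pi/\delta)^q/q!\le\delta/(4\sqrt{G\,\snr}).
\]
Because $\Omega$ is a product, the truncated sample vectors lie in a fixed space of dimension at most $G_\tau q$, whatever the delay. By the Cauchy--Schwarz inequality, every $f_\xi$ with angle in this interval is within $\delta/4$ of a fixed subspace of that dimension. If $\xi$ is reproduced, then $\chi_\xi$ is within $\sqrt{1-\delta}+\delta/4\le1-\delta/4$ of the same subspace. The counting rule, and the symmetric argument for delay intervals, give
\begin{equation}\label{eq:counts}
k_\tau\le CG_\tau\Lambda_*/\delta^2,\qquad k_\theta\le CG_\theta\Lambda_*/\delta^2 .
\end{equation}

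\emph{Step 2: the noise of the benchmark.} At a reproduced point, $2\operatorname{Re}\langle f_\xi,\chi_\xi\rangle_0\ge\delta$. Hence
\[
\delta^2/4\le G\sum_o|\langle g_o,\chi_\xi\rangle_0|^2 .
\]
Sum over the chosen points, and use \eqref{eq:sieve} and \eqref{eq:risk}. For $\ell\ge1$, this gives
\begin{equation}\label{eq:noise}
(1+\ell)\sigma^2/G\le CE_*/\delta^2 .
\end{equation}
For $\ell=0$, \eqref{eq:noise} follows from \eqref{eq:tail} and $E_0\ge\sigma^2/G$. In both cases $E_0\le CG\,\snr\,E_*/\delta^2$. So $\eta:=c\delta^2/\sqrt{NM\,\snr}$ satisfies
\begin{equation}\label{eq:eta}
\eta^2E_0\le\delta^2E_* .
\end{equation}

\emph{Step 3: one block.} Apply Proposition \ref{prop:cells} to the normalized restriction of $\mu$ to $\cC$. If $\mu(\cC)=0$, take $P=0$ instead. We obtain a projector $P$ of rank at most $C\ell\Lambda_*^2$ in
\[
\cQ\big(CG_\tau\Lambda_*^6/\delta^2,\ CG_\theta\Lambda_*^6/\delta^2,\ CG\Lambda_*^2/\delta\big).
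\]
This set does not depend on $\mu$. Let $H'$ be the restriction of $H$ to any block. By \eqref{eq:wss}, each of the $n$ columns of $\cH(H')$ has second moment matrix $n^{-2}\int vv^Hd\mu$. Hence \eqref{eq:tail} and \eqref{eq:eta} give
\begin{align*}
\E\norm{(I-P)\cH(H')}^2&=\frac1n\int\norm{(I-P)v}^2d\mu\\
&\le\frac{E_*}{1-\delta}+\delta^2E_* .
\end{align*}

Run Algorithm \ref{alg} on the block with this set $\cQ$, starting at zero, with $R:=\lceil\log(1/\eta)\rceil\le C\Lambda_*$ and
\[
\frac{m_\tau}{G_\tau}=\frac{m_\theta}{G_\theta}=\lceil C_2\Lambda_*^9\delta^{-7}\rceil .
\]
For a large constant $C_2$, condition \eqref{eq:cond} holds. Choose the constant in $\Gamma$ large enough. Then $\Gamma G_\tau\le N$ implies $m_\tau\le n_\tau$, so $\bar m_\tau=m_\tau$ on the block. Also $\bar m_\theta\ge\delta G_\theta$. By \eqref{eq:noise}, the square of the last term in \eqref{eq:oracle} is at most
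\[
\frac{C\sigma^2\Lambda_*^5(1+\ell)}{\delta^3m_\tau G_\theta}\le\frac{C\Lambda_*^5G_\tau}{\delta^5m_\tau}E_*\le\delta^2E_* .
\]
The first term in \eqref{eq:oracle} has mean square $\delta^{2R}E_0\le\delta^2E_*$, by \eqref{eq:eta}. Apply Theorem \ref{thm:oracle} conditionally on $H$, and then Minkowski's inequality. The block estimate $\hat H'$ satisfies
\begin{equation}\label{eq:block}
\E\norm{\hat H'-H'}_w^2\le(1+C\delta)E_* .
\end{equation}

\emph{Step 4: combining the blocks.} Put $J_\tau:=\lfloor(N+1)/n_\tau\rfloor-1$, and define $J_\theta$ likewise. Then $J_\tau n_\tau\le N$ and $J_\theta n_\theta\le M$, so $J_\tau,J_\theta\le1/\delta$. Use the blocks with offsets $(kn_\tau,ln_\theta)$, where $k\in[J_\tau]$ and $l\in[J_\theta]$. Translate the same batches to each block. All samples then lie in a product of at most $J_\tau Rm_\tau\le\Gamma G_\tau$ subcarriers and at most $\Gamma G_\theta$ antennas. There are $J_\tau J_\theta R\le C\Lambda_*\varepsilon^{-2}$ semidefinite programs.

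The translated weights $w_\tau w_\theta/n$ of the blocks sum to one on
\[
\cI:=[n_\tau-1,J_\tau n_\tau-1]\times[n_\theta-1,J_\theta n_\theta-1].
\]
This block omits fewer than $3\delta N$ subcarriers and fewer than $3\delta M$ antennas. On $\cI$, let $\hat H$ be the average of the block estimates with these weights. By convexity and \eqref{eq:block},
\begin{align*}
\frac1{|\cI|}\sum_{\cI}\E|\hat H-H|^2&\le\frac{J_\tau J_\theta n}{|\cI|}(1+C\delta)E_*\\
&\le\frac{1+C\delta}{(1-3\delta)^2}E_* .
\end{align*}
For small $c_1$, this is at most $(1+\varepsilon)E_*$. \qed

\begin{thebibliography}{99}

\bibitem{HC17} S.~Haghighatshoar and G.~Caire, ``Massive MIMO pilot decontamination and channel interpolation via wideband sparse channel estimation,'' \emph{IEEE Trans. Wireless Commun.}, vol.~16, 2017.

\bibitem{W18} G.~Wunder, I.~Roth, A.~Flinth, M.~Barzegar, S.~Haghighatshoar, G.~Caire, and G.~Kutyniok, ``Hierarchical sparse channel estimation for massive MIMO,'' arXiv:1803.10994, 2018.

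\bibitem{JM09} S.~Jokar and V.~Mehrmann, ``Sparse representation of solutions of Kronecker product systems,'' arXiv:0902.4587, 2009.

\bibitem{R20} I.~Roth, M.~Kliesch, A.~Flinth, G.~Wunder, and J.~Eisert, ``Reliable recovery of hierarchically sparse signals for Gaussian and Kronecker product measurements,'' \emph{IEEE Trans. Signal Process.}, vol.~68, pp.~4002--4016, 2020.

\bibitem{W19} G.~Wunder, S.~Stefanatos, A.~Flinth, I.~Roth, and G.~Caire, ``Low-overhead hierarchically-sparse channel estimation for multiuser wideband massive MIMO,'' arXiv:1806.00815, 2018.

\bibitem{HJ24} Y.~He and G.~Joseph, ``A hierarchical view of structured sparsity in Kronecker compressive sensing,'' arXiv:2409.08699, 2024.

\bibitem{D13} G.~Dasarathy, P.~Shah, B.~N.~Bhaskar, and R.~Nowak, ``Sketching sparse matrices,'' arXiv:1303.6544, 2013.

\bibitem{T13} G.~Tang, B.~N.~Bhaskar, P.~Shah, and B.~Recht, ``Compressed sensing off the grid,'' arXiv:1207.6053, 2012.

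\bibitem{PKP} C.~Poon, N.~Keriven, and G.~Peyr\'e, ``The geometry of off-the-grid compressed sensing,'' arXiv:1802.08464, 2018.

\bibitem{CC14} Y.~Chen and Y.~Chi, ``Robust spectral compressed sensing via structured matrix completion,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

\bibitem{CWW19} J.-F.~Cai, T.~Wang, and K.~Wei, ``Fast and provable algorithms for spectrally sparse signal reconstruction via low-rank Hankel matrix completion,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~46, 2019.

\bibitem{CQXY} J.-F.~Cai, X.~Qu, W.~Xu, and G.-B.~Ye, ``Robust recovery of complex exponential signals from random Gaussian projections via low rank Hankel matrix reconstruction,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~41, 2016.

\bibitem{O24} D.~M.~Ostrovskii, ``Near-optimal and tractable estimation under shift-invariance,'' preprint, 2024.

\bibitem{CKPS} X.~Chen, D.~M.~Kane, E.~Price, and Z.~Song, ``Fourier-sparse interpolation without a frequency gap,'' in \emph{Proc. FOCS}, 2016.

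\bibitem{SSWZ} Z.~Song, B.~Sun, O.~Weinstein, and R.~Zhang, ``Quartic samples suffice for Fourier interpolation,'' in \emph{Proc. FOCS}, 2023.

\bibitem{A19} H.~Avron, M.~Kapralov, C.~Musco, C.~Musco, A.~Velingker, and A.~Zandieh, ``A universal sampling method for reconstructing signals with simple Fourier transforms,'' in \emph{Proc. STOC}, 2019.

\bibitem{Hua92} Y.~Hua, ``Estimating two-dimensional frequencies by matrix enhancement and matrix pencil,'' \emph{IEEE Trans. Signal Process.}, vol.~40, 1992.

\bibitem{G11} D.~Gross, ``Recovering low-rank matrices from few coefficients in any basis,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{Vu13} V.~Q.~Vu, J.~Cho, J.~Lei, and K.~Rohe, ``Fantope projection and selection: A near-optimal convex relaxation of sparse PCA,'' in \emph{Proc. NIPS}, 2013.

\bibitem{SZ99} M.~Saks and S.~Zhou, ``$\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$,'' \emph{J. Comput. Syst. Sci.}, vol.~58, 1999.

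\bibitem{WM57} N.~Wiener and P.~Masani, ``The prediction theory of multivariate stochastic processes, I,'' \emph{Acta Math.}, vol.~98, 1957.

\bibitem{MV74} H.~L.~Montgomery and R.~C.~Vaughan, ``Hilbert's inequality,'' \emph{J. London Math. Soc. (2)}, vol.~8, 1974.

\bibitem{DGVW} L.~D\"umbgen, S.~A.~van de Geer, M.~C.~Veraar, and J.~A.~Wellner, ``Nemirovski's inequalities revisited,'' \emph{Amer. Math. Monthly}, vol.~117, 2010.

\end{thebibliography}

\end{document}
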